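# Quadratic quasi-variational inequalities: Sharp perturbation exponents for dual solutions of finite multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the solutions of perturbed Morgan–Romaniello dual problems converge when the limit problem has an affine operator and m quadratic constraints. If the j-th constraint restricts at most $r_j$ variables, a perturbation of size $\varepsilon$ moves a Kuhn–Tucker pair of finite multiplicity by $O(\varepsilon^{1/D})$, where $D=\prod_j 2r_j$. This exponent is optimal for all $m$ and all $r_j$. For $m\ge2$ it is attained by a strongly monotone pseudo-game with convex ball constraints, whose equilibrium is unique both before and after the perturbation. For two constraints in $R^n$, $n\ge2$, the optimal $D$ at pairs of finite multiplicity is $2n(n-1)$.

*Keywords:* Quasi-variational inequality; Dual problem; Generalized Kuhn–Tucker conditions; Hölder stability; Social Nash Equilibrium

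## 1. Introduction

In [1], Morgan and Romaniello associated a dual problem with the generalized quasi-variational inequality

$$(VP)\quad \text{find } x\in K(x) \text{ and } x^*\in T(x) \text{ with } \langle x^*,y-x\rangle\ge0 \text{ for all } y\in K(x).$$

Here $K(x)=\{y\in X\mid f_j(x,y)\le0,\ j=1,\dots,m\}$, each $f_j(x,\cdot)$ is convex, and we take $X=R^n$. Writing $F=(f_1,\dots,f_m)$ and

$$G(u)=\Big\{-F(x,x)\ \Big|\ 0\in T(x)+\sum_j u_j\partial_2f_j(x,x)\Big\},$$

their dual is

$$(DVP)\quad \text{find } u\in R^m_+ \text{ and } d\in G(u) \text{ with } \langle d,v-u\rangle\ge0 \text{ for all } v\in R^m_+ .$$

Its solution set $S$ consists of the second components of the *Kuhn–Tucker pairs*, that is, of the points $(x,u)\in X\times R^m_+$ satisfying

$$(KT)\quad F(x,x)\le0,\qquad 0\in T(x)+\sum_j u_j\partial_2f_j(x,x),\qquad \langle u,F(x,x)\rangle=0 .$$

In [2] the same authors ask when limits of perturbed dual solutions belong to $S$. We determine how far such a statement can be improved to a rate of convergence under the following assumption:

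$(Q)$ $T(x)=Ax+a$, and each $f_j$ is a polynomial of degree at most two in $(x,y)$, convex in $y$.

Put $q_j(x)=f_j(x,x)$ and $h_j(x)=\nabla_2f_j(x,x)=B_jx+b_j$. Let $V_j$ be a linear subspace, of dimension $r_j\ge1$, containing the range of $h_j$. For instance, $r_j$ may be the number of coordinates of $y$ occurring in $f_j$. Set

$$D=\min\Big\{\prod_{j=1}^m 2r_j,\ \max_{0\le k\le m}2^k\binom nk\Big\}.\tag{1}$$

Section 2 proves the rate $O(\varepsilon^{1/D})$ at Kuhn–Tucker pairs of finite multiplicity, that is, pairs which remain isolated over the complex numbers. The main results are the matching lower bounds. Section 3 shows that the second number in (1) is attained for $m=1,2$. Section 4 shows that the first is attained by pseudo-games with any number $m\ge2$ of players and any strategy dimensions. Thus two players with two variables each can already produce the exponent $1/16$. Every one of these examples has a strongly monotone operator, convex functions $q_j$, and linearly independent vectors $h_j$ at the solution.

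When the $f_j$ do not depend on $x$, these same properties give the rate $O(\varepsilon)$, by Robinson's theory of strong regularity [3]. For pseudo-games, Tang and Zhang [4] characterize Lipschitzian stability. General Łojasiewicz inequalities [5–7], applied to $(KT)$, give values of $D$ exponential in $n+m$. Their sharpness is usually illustrated by triangular systems $x_{i+1}=x_i^d$ (see [6, Example 1], and [8] for convex quadratic inequalities), and we borrow that chaining idea. The numbers in (1) are known as counts of complex solutions [9,10]; see [11] for pseudo-games. To our knowledge, it had not been shown that they occur as perturbation orders of real, convex, strongly monotone problems.

## 2. Hölder stability of the dual problem

We need two known results. The multiplicity of an isolated complex zero of a polynomial system is the dimension of its local algebra.

**Theorem 1** (multihomogeneous Bézout theorem, see [12]). *Consider $N$ polynomials in $N$ complex variables, the variables being divided into groups of sizes $N_1,\dots,N_p$. Suppose that the $i$-th polynomial has degree at most $d_{il}$ in the $l$-th group. Then the multiplicity of an isolated common zero is at most the coefficient of $\prod_l\tau_l^{N_l}$ in $\prod_i\sum_l d_{il}\tau_l$.*

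**Theorem 2** [5, Corollary 6]. *Let $\Psi$ be a real polynomial map on $R^m$ of degree at most $d$. Near any zero of $\Psi$ there is $c>0$ such that*

$$|\Psi(s)|\ge c\,\operatorname{dist}(s,\Psi^{-1}(0))^{d(6d-3)^{m-1}}.$$

Consider perturbed problems $(VP)_\nu$, given by set-valued operators $T_\nu$ and real valued functions $f_j^\nu$ convex in the second variable. In [2, Theorem 4], convergence of the constraints is required only on the diagonal. That hypothesis has to be strengthened even for the qualitative conclusion.

**Example 3.** Let $X=R$, $T(x)=x-2$ and $f(x,y)=x^2-1+c(y-x)$ with $c>0$. Conditions $(KT)$ give $|x|\le1$ and $cu=2-x>0$, so $x=\pm1$ and $S=\{1/c,3/c\}$. Take $c=1$ in $(VP)$ and $c=2$ in every $(VP)_\nu$. The operator, the convex function $f(x,x)$ and the fixed point set $[-1,1]$ do not change, so the hypotheses of [2, Theorem 4] hold. Yet $1/2$ solves every perturbed dual problem and does not solve $(DVP)$.

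We therefore include the partial subdifferentials in the size of a perturbation:

$(P)$ $0<\varepsilon_\nu\to0$ and, for each $j$, uniformly for $x$ in bounded sets,

$$\sup_{p\in T_\nu(x)}|p-T(x)|+|f_j^\nu(x,x)-q_j(x)|+\sup_{p\in\partial_2f_j^\nu(x,x)}|p-h_j(x)|=O(\varepsilon_\nu).$$

For $I\subseteq\{1,\dots,m\}$, let

$$\Phi_I(x,u_I)=\Big(T(x)+\sum_{j\in I}u_jh_j(x),\ (q_j(x))_{j\in I}\Big).$$

A Kuhn–Tucker pair $(\bar x,\bar u)$ has *finite multiplicity* if $(\bar x,\bar u_I)$ is an isolated complex zero of $\Phi_I$ whenever

$$\{j\mid\bar u_j>0\}\subseteq I\subseteq\{j\mid q_j(\bar x)=0\}.\tag{2}$$

**Lemma 4.** *Under $(Q)$, near an isolated complex zero $\bar z$ of $\Phi_I$ one has $|z-\bar z|^D\le C|\Phi_I(z)|$.*

**Proof.** Let $\mu$ be the multiplicity and $k=|I|$. The $\mu$-th power of the maximal ideal of the local algebra is zero. Hence each $(z_i-\bar z_i)^\mu$ is a holomorphic combination of the components of $\Phi_I$, and it suffices to prove $\mu\le D$.

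With the groups $x$ and $u_I$, Theorem 1 bounds $\mu$ by the coefficient of $\tau_0^n\tau_1^k$ in $(\tau_0+\tau_1)^n(2\tau_0)^k$, which is $2^k\binom nk$.

Next, introduce variables $p_j$ in the complexification of $V_j$. The system

$$T(x)+\sum_{j\in I}p_j=0,\qquad p_j=u_jh_j(x),\qquad q_j(x)=0\quad(j\in I)$$

has the same local algebra. Take $(x,p)$ as one group and each $u_j$ as a group by itself. The relevant coefficient of $\tau_0^n(2\tau_0)^k\prod_{j\in I}(\tau_0+\tau_j)^{r_j}$ is $\prod_{j\in I}2r_j$. □

**Theorem 5.** *Assume $(Q)$ and $(P)$. Let $(x_\nu,u_\nu)$ be Kuhn–Tucker pairs of $(VP)_\nu$, with $(x_\nu)$ bounded and $u_\nu\to\bar u$. Then $\bar u\in S$. Moreover:*

*(i) if every Kuhn–Tucker pair of $(VP)$ of the form $(x,\bar u)$ has finite multiplicity, then $|u_\nu-\bar u|=O(\varepsilon_\nu^{1/D})$, and the same estimate holds for $|x_\nu-\bar x|$ when $x_\nu\to\bar x$;*

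*(ii) if $A+\sum_j\bar u_jB_j$ is invertible, then, with no assumption on multiplicities,*

$$\operatorname{dist}(u_\nu,S)=O(\varepsilon_\nu^{1/D'}),\qquad D'=4n(24n-3)^{m-1}.$$

Boundedness of $(x_\nu)$ is automatic if the fixed point sets are sequentially subcontinuous, as assumed in [2].

**Proof.** It suffices to show that every subsequence has a further subsequence satisfying the estimates. So we may assume that $x_\nu\to\bar x$ and that $I=\{j\mid u_{\nu,j}>0\}$ is constant. By $(P)$,

$$\Phi_I(x_\nu,u_{\nu,I})=O(\varepsilon_\nu),\qquad \max\{q_j(x_\nu),0\}=O(\varepsilon_\nu)\quad\text{for all } j.\tag{3}$$

Thus $(\bar x,\bar u)$ is a Kuhn–Tucker pair and (2) holds. Lemma 4 gives (i).

For (ii), put $\delta(u)=\det(A+\sum u_jB_j)$. For $u$ near $\bar u$, let $x(u)$ be the solution of $T(x)+\sum u_jh_j(x)=0$. By Cramer's rule, $Q_j(u)=-\delta(u)^2q_j(x(u))$ is a polynomial of degree at most $2n$. By (3), $x_\nu=x(u_\nu)+O(\varepsilon_\nu)$.

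For $s\in R^m$, set $u_j(s)=s_j^2$ if $j\in I$ and $u_j(s)=0$ otherwise. Define a map of degree at most $4n$ by

$$\Psi_j(s)=Q_j(u(s))\quad(j\in I),\qquad \Psi_j(s)=Q_j(u(s))-s_j^2\quad(j\notin I).$$

Let $s_{\nu,j}=\sqrt{u_{\nu,j}}$ for $j\in I$ and $s_{\nu,j}=\sqrt{\max\{Q_j(u_\nu),0\}}$ otherwise. Then $(s_\nu)$ converges, $u(s_\nu)=u_\nu$ and $\Psi(s_\nu)=O(\varepsilon_\nu)$. Theorem 2 provides zeros $s'_\nu$ of $\Psi$ with $|s'_\nu-s_\nu|=O(\varepsilon_\nu^{1/D'})$. For large $\nu$ we have $\delta(u(s'_\nu))\ne0$, and so $u(s'_\nu)\in S$. □

## 3. Sharpness for the generalized Kuhn–Tucker conditions

In this section $T(x)=x$. Given convex quadratic functions $q_j$ and affine maps $h_j$, we use the constraints

$$f_j(x,y)=q_j(x)+\langle h_j(x),y-x\rangle .\tag{4}$$

Then $(Q)$ holds, and $(VP)$ asks for a point $x$ of least norm in the polyhedron $K(x)$. We write $\asymp$ for equality up to positive factors bounded away from $0$ and $\infty$.

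**Example 6.** Let $m=1$, $q_1(x)=x_n^2$ and $h_1(x)=-(1,x_1,\dots,x_{n-1})$. The equation $x+uh_1(x)=0$ gives $x=(u,u^2,\dots,u^n)$, so $q_1=u^{2n}$. Hence $(0,0)$ is the only Kuhn–Tucker pair, and it has finite multiplicity. If $f_1$ is replaced by $f_1-\varepsilon$, then $u=\varepsilon^{1/(2n)}$ is a dual solution.

With two constraints, dividing the variables between them gives at most $\prod 2r_j\le n^2$. To reach $2n(n-1)$ we use an explicit case of the Hilbert–Burch theorem [13, Chapter 3], proved below for completeness.

**Lemma 7.** *Let $n\ge2$, $\mu=\binom n2$, and let $\varphi$ be the Taylor polynomial of degree $\mu$ of $e^t-1$. Write $x=(z,w_1,w_2)\in R^{n-2}\times R^2$, $t=u_1$ and $s=u_2-\varphi(u_1)$. There are affine maps $h_1,h_2$ such that, near $u=0$, the solution of $x+u_1h_1(x)+u_2h_2(x)=0$ satisfies*

$$\binom{w_1}{w_2}=E(u)\binom{s}{t^\mu},\tag{5}$$

*where $E$ is an analytic matrix and $E(0)=\mathrm{Id}$.*

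**Proof.** The ideal $\mathcal I=(s,t^\mu)\subset R[u_1,u_2]$ has codimension $\mu$. It consists of the polynomials $P$ with $P(t,e^t-1)=O(t^\mu)$.

Under this substitution, the polynomials of degree at most $n-2$ correspond bijectively to the span of the $\mu$ functions $t^ie^{jt}$, $i+j\le n-2$. This span is the solution space of a linear differential equation of order $\mu$ with constant coefficients. None of its nonzero elements can therefore be $O(t^\mu)$. So the polynomials of degree at most $n-2$ form a complement of $\mathcal I$.

Consequently $\mathcal I$ contains polynomials

$$P_i=u_1^{n-i}u_2^{i-1}+\text{terms of lower degree},\qquad i=1,\dots,n.$$

Reducing leading forms shows that they generate $\mathcal I$ and that they linearly span its elements of degree at most $n-1$. In particular, each $u_2P_i-u_1P_{i+1}$ is a linear combination of them. These $n-1$ relations can be written

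$$(P_1,\dots,P_n)M(u)=0,$$

where $M(u)$ is an affine $n\times(n-1)$ matrix. The linear part of its $i$-th column is $u_2e_i-u_1e_{i+1}$.

The minor obtained by deleting row $i$ has leading form $\pm u_1^{n-i}u_2^{i-1}$. Thus the left kernel of $M$ over the rational functions is a line, containing both $(P_i)$ and the vector of signed maximal minors. Each of these two vectors has coprime entries, as their leading forms show. They differ by a nonzero constant, so the maximal minors generate $\mathcal I$.

All these minors vanish at $0$, so $M(0)$ has rank at most $n-2$. If the rank were smaller, their differentials would also vanish at $0$, contradicting $s\in\mathcal I$. After constant invertible row and column operations we may thus assume $M(0)\binom1z=(z,0,0)$. Define $h_1,h_2$ by

$$M(u)\binom1z=(z,0,0)+u_1h_1(x)+u_2h_2(x).$$

The equation in the statement becomes $M(u)\binom1z=-(0,w_1,w_2)$. Hence $-(w_1,w_2)$ is the Schur complement of the invertible block of order $n-2$ of $M(u)$. Invertible row and column operations preserve the ideal of maximal minors. Therefore $w_1,w_2$ and $s,t^\mu$ generate the same ideal of convergent power series.

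This gives (5) for some $E$, and also $(s,t^\mu)^\top=E'(w_1,w_2)^\top$ for some $E'$. The coefficients of any relation between $s$ and $t^\mu$ vanish at $0$, so $E'(0)E(0)=\mathrm{Id}$. Multiplying the last two rows of $M$ by $E(0)^{-1}$ completes the proof. □

**Theorem 8.** *For every $n\ge2$ there is a problem in $R^n$, with $T(x)=x$ and two constraints of the form (4), such that:*

*(i) $(0,0)$ is a Kuhn–Tucker pair of finite multiplicity, and $h_1(0),h_2(0)$ are linearly independent;*

*(ii) for small $\varepsilon>0$, the problem with $f_1+\varepsilon$ in place of $f_1$ has Kuhn–Tucker pairs $(x_\varepsilon,u_\varepsilon)\to(0,0)$ with*

$$\operatorname{dist}(u_\varepsilon,S)=|u_\varepsilon|\asymp\varepsilon^{1/(2n(n-1))}.$$

**Proof.** Take $h_1,h_2$ from Lemma 7 and the convex functions

$$q_1=w_2^2-w_1,\qquad q_2=w_1^2+w_2^2-w_1 .$$

By (5), we may regard these as analytic functions of $u$ near $0$. Both have linear part $u_1-u_2$.

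On $s=0$ we have $q_2=O(t^{\mu+1})$, while $\partial q_2/\partial s=-1$ at the origin. So the zeros of $q_2$, real or complex, form a curve $s=s(t)=O(t^{\mu+1})$. Along this curve,

$$w_2\sim t^\mu,\qquad w_1\sim w_2^2,\qquad q_1=-w_1^2\sim-t^{4\mu}.\tag{6}$$

The origin is thus an isolated complex zero of $\Phi_{\{1,2\}}$. The linear parts give the same conclusion for $\Phi_{\{1\}}$, $\Phi_{\{2\}}$ and $\Phi_\emptyset$. A linear dependence between $h_1(0)$ and $h_2(0)$ would give a line of zeros of $\Phi_{\{1,2\}}$. This proves (i). Since $x$ is uniquely determined by $u$ near $u=0$, the point $0$ is also isolated in $S$.

For small $t>0$, the point $u=(t,t+o(t))$ of the curve has positive coordinates. It gives a Kuhn–Tucker pair of the perturbed problem with $\varepsilon=-q_1$. Now (ii) follows from (6), because $4\mu=2n(n-1)$. □

## 4. Application to Social Nash Equilibria

Consider a pseudo-game $\Gamma$ in which player $i$ chooses $x_i\in R^{n_i}$ to minimize $J_i(x)$ subject to $g_i(x)\le0$. Assume that $J_i$ and $g_i$ are quadratic in $x$ and convex in $x_i$. The Social Nash Equilibria are the solutions of $(VP)$ with

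$$T=(\nabla_{x_i}J_i)_i,\qquad f_i(x,y)=g_i(y_i,x_{-i}).$$

Theorem 5 applies with $r_i=n_i$. Here $q_i=g_i$ determines $h_i$, so the freedom in (4) is lost. The bound is attained all the same. Let $\Gamma_\varepsilon$ be the pseudo-game with $g_1+\varepsilon$ in place of $g_1$.

**Theorem 9.** *Let $N\ge2$, let $n_1,\dots,n_N$ be positive integers numbered so that $n_1\le n_N$, and put $\Delta=\prod_i2n_i$. There is a pseudo-game as above such that:*

*(i) $T$ is strongly monotone, each $g_i$ is convex in $x$, and the nonempty feasible sets of each player are Euclidean balls;*

*(ii) the set $\{x\mid g_i(x)\le0\text{ for all }i\}$ is compact and contains a point where every $g_i$ is negative;*

*(iii) for all small $\varepsilon\ge0$, $\Gamma_\varepsilon$ has exactly one equilibrium $x_\varepsilon$ and exactly one dual solution $u_\varepsilon$; they vanish for $\varepsilon=0$, and*

$$|x_\varepsilon|\asymp|u_\varepsilon|\asymp\varepsilon^{1/\Delta};$$

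*(iv) the pair $(0,0)$ has finite multiplicity, and $\nabla_{x_i}g_i(0)\ne0$ for all $i$.*

**Proof.** *Step 1: construction.* For $j\ge2$ and $v\in[0,\infty]$, let $\zeta_j(v)\in R^{n_j}$ have coordinates $kv/(1+kv)$, $k=1,\dots,n_j$. Thus $\zeta_j(\infty)=\mathbf 1=(1,\dots,1)$. By partial fractions, the product of these coordinates is a linear combination of them. Choose $c_j$, with $|c_j|=1/2$, so that $\langle c_j,\zeta_j(v)\rangle$ is a positive multiple of this product. The functions

$$\alpha_j(v)=n_j-|\zeta_j(v)-\mathbf 1|^2,\qquad \beta_j(v)=\langle c_j,\zeta_j(v)\rangle$$

are strictly increasing on $[0,\infty]$. They vanish at $0$ to orders $1$ and $n_j$ respectively.

Put $r=n_1$, $c_1=e_r/2\in R^r$ and $\theta=(-1)^{r+1}$. Define an orthogonal matrix $U$ by $Ue_k=e_{k+1}$ for $k<r$ and $Ue_r=\theta e_1$. Since $U^r=\theta\,\mathrm{Id}$, the matrix $\mathrm{Id}+U$ is invertible.

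Let $P=\mathrm{Id}-c_1c_1^\top$ and $H=\mathrm{Id}-c_Nc_N^\top$. As $r\le n_N$, there is a linear isometry $V:R^r\to R^{n_N}$ sending $P^{-1/2}(\mathrm{Id}+U)^{-1}e_1$ to a positive multiple of $H^{-1/2}\mathbf 1$. Then $L=H^{-1/2}VP^{1/2}$ satisfies, for some $\lambda>0$,

$$L^\top HL=P,\qquad(\mathrm{Id}+U)L^\top\mathbf 1=\lambda e_1,\qquad\|L\|\le2/\sqrt3 .\tag{7}$$

Write $z_j=x_j$ for $j<N$ and $z_N=x_N+Lx_1$. Set $J_1=|x_1|^2$ and, for $j\ge2$,

$$J_j=\sum_{k=1}^{n_j}\frac{z_{j,k}^2}{k},\qquad g_j=|z_j-\mathbf 1|^2-n_j+\langle c_{j-1},z_{j-1}\rangle^2 .$$

The auxiliary function

$$\rho=\sum_{j=2}^Ng_j-\langle c_N,z_N\rangle^2$$

is convex and bounded below. Its terms involving $x_1$ are $\langle c_1,x_1\rangle^2+\langle Hz_N,z_N\rangle-2\langle\mathbf 1,z_N\rangle$. By (7), its quadratic part in $x_1$ is $|x_1|^2$. Hence

$$\rho=|x_1-b|^2+\sigma,$$

where $b$ is affine in $x_{-1}$, and $\sigma=\min_{x_1}\rho$ is a convex quadratic function of $x_{-1}$, bounded below. Define

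$$g_1=\tfrac12|x_1-b|^2+\tfrac12|x_1-Ub|^2+\sigma=\rho+\langle x_1,(\mathrm{Id}-U)b\rangle .\tag{8}$$

Let $\xi$ denote the last coordinate of $x_1$. Differentiating the two expressions for $\rho$ with respect to $x_1$ gives

$$w:=(\mathrm{Id}+U)(b-x_1)=\lambda e_1-(\mathrm{Id}+U)\big(\tfrac14\xi e_r+L^\top Hz_N\big).\tag{9}$$

*Step 2: proof of (i) and (ii).* The assertions about $g_i$ in (i) follow from the formulas. The operator $T$ is linear. With $\Lambda_j=\operatorname{diag}(1,1/2,\dots,1/n_j)$,

$$\tfrac12\langle T(x),x\rangle=|x_1|^2+\sum_{j\ge2}|\Lambda_j^{1/2}x_j|^2+\langle\Lambda_NLx_1,x_N\rangle .$$

The last term has modulus at most $\frac2{\sqrt3}|x_1|\,|\Lambda_N^{1/2}x_N|$, so the form is positive definite.

The constraints $g_j\le0$, $j\ge2$, bound $z_2,\dots,z_N$ and $\xi$. The constraint $g_1\le0$ bounds $x_1-b$ and $x_1-Ub$, and hence $(\mathrm{Id}-U)x_1$. So the differences of consecutive coordinates of $x_1$ are bounded, and $x$ is bounded. Finally, all the $g_i$ are negative at $x_1=0$, $x_j=\delta\mathbf 1$ $(j\ge2)$, for small $\delta>0$.

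*Step 3: equations of the equilibria.* Each player minimizes a strictly convex function over a ball. Therefore $x$ is an equilibrium of $\Gamma_\varepsilon$ exactly when it is feasible and there are $u_i\in[0,\infty]$, positive only for active constraints, such that

$$x_1=\frac{u_1}{2(1+u_1)}(\mathrm{Id}+U)b,\qquad z_j=\zeta_j(u_j)\quad(j\ge2).\tag{10}$$

For finite $u$ these are the conditions $(KT)$. The value $u_i=\infty$ covers a ball reduced to its centre.

Since $U$ is orthogonal, $(\mathrm{Id}+U)b$ is orthogonal to $(\mathrm{Id}-U)b$. So (8) and (10) give the key identity

$$g_1=\rho .\tag{11}$$

With $t=u_1/(2+u_1)\in[0,1]$, the first equation of (10) is equivalent to

$$(\mathrm{Id}-tU)x_1=tw.\tag{12}$$

Multiplying by $\sum_{k=0}^{r-1}t^kU^k$ and taking the last coordinate, we obtain

$$(1-\theta t^r)\,\xi=\sum_{k=1}^rt^kw_{r+1-k}.\tag{13}$$

At an equilibrium, $g_j=0$ for every $j\ge2$. Indeed, if $u_j=0$, then $z_j=0$ and $g_j\ge0$. Hence $g_1=-\beta_N(u_N)^2$ by (11). The first constraint is active as well: if $u_1=0$, then successively $z_1,\dots,z_N$ vanish, so $g_1=0$ and feasibility forces $\varepsilon=0$.

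The equilibria are therefore exactly the solutions of (10) together with

$$\beta_N(u_N)^2=\varepsilon,\qquad \beta_{j-1}(u_{j-1})^2=\alpha_j(u_j)\quad(3\le j\le N),\qquad \xi^2=4\alpha_2(u_2).\tag{14}$$

*Step 4: proof of (iii).* If $\varepsilon=0$, (14) gives $u_2=\dots=u_N=0$ and $\xi=0$. Then $w=\lambda e_1$, and (13) gives $t=0$. So $(x,u)=(0,0)$, which is indeed a solution.

For small $\varepsilon>0$, (14) uniquely determines $u_N,\dots,u_2$ and $\eta=|\xi|$, with

$$u_j\asymp\varepsilon^{1/(2n_j\cdots2n_N)},\qquad \eta\asymp u_2^{1/2}\asymp\varepsilon^{r/\Delta}.$$

In particular, $u_j$ and $z_j$ are $O(\eta^2)$ for $j\ge2$. For either sign of $\xi$, (9) fixes a vector $w=\lambda e_1+O(\eta)$ independent of $t$. Equation (13) becomes

$$\xi=\lambda t^r+\sum_{k=1}^r\delta_kt^k,\qquad\delta_k=O(\eta).\tag{15}$$

Any root in $[0,1]$ satisfies $t=O(\eta^{1/r})$, so the sum in (15) is $o(\eta)$. This forces $\xi=\eta$ and $t\sim(\eta/\lambda)^{1/r}$.

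For $\xi=\eta$, a root exists by the intermediate value theorem. At every root in $[0,1]$, the derivative of the right-hand side is $r\lambda t^{r-1}+O(\eta)>0$, so there is only one. Since $t<1$, (12) now determines $x_1$, and by (13) its last coordinate is the prescribed $\xi$. Thus (10) and (14) have exactly one solution. Its multipliers are finite, and

$$|x_1|\asymp u_1\asymp t\asymp\varepsilon^{1/\Delta}.$$

This proves (iii).

*Step 5: proof of (iv).* We have $\nabla_{x_1}g_1(0)=-\lambda e_1$ and $\nabla_{x_j}g_j(0)=-2\cdot\mathbf 1$ for $j\ge2$.

Fix $I$ and consider a complex zero of $\Phi_I$ near the origin, with $u_j=0$ for $j\notin I$. Extending scalar products bilinearly, (9)–(13) remain valid. Put $\gamma_j=\langle c_j,z_j\rangle$. For $j\ge2$ we have $g_j=\gamma_{j-1}^2-\alpha_j(u_j)$, and near the origin the three numbers $u_j$, $\alpha_j(u_j)$, $\gamma_j$ vanish simultaneously.

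Let $k\ge0$ be maximal with $\{1,\dots,k\}\subseteq I$. If $k<N$, then $u_{k+1}=0$, and induction gives $u_j=\gamma_j=0$ for all $j>k$. This settles the case $k=0$.

If $k\ge1$, (11) gives $\rho=0$. Here $\rho=\gamma_k^2$ if $k<N$, and $\rho=-\gamma_N^2$ if $k=N$. In both cases $\gamma_k=0$. The equations $g_k=\dots=g_2=0$ then give $u_2=\dots=u_N=0$ and $\xi=0$. By (9) and (13), $\lambda t^r=0$. Hence $(x,u)=(0,0)$. □

**Remark 10.** Along any sequence $\varepsilon_\nu\downarrow0$, these problems satisfy $(P)$ and all the hypotheses of [2, Theorem 4]. Requiring strict complementarity does not improve the exponent in Theorem 5(i). Indeed, replace $J_i$ by $J_i-\delta g_i$ for a small $\delta>0$. The operator stays strongly monotone. Since all constraints are active, $(x_\varepsilon,u_\varepsilon+\delta\mathbf 1)$ are Kuhn–Tucker pairs, and their limit has positive multipliers and finite multiplicity. Global uniqueness is not asserted for this variant.

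**Corollary 11.** *For any positive integers $r_1,\dots,r_m$, the least value of $D$ for which Theorem 5(i) holds in every dimension is $\prod_j2r_j$.*

*For $1\le m\le n$, let $D(n,m)$ be the infimum of the values for which it holds for all problems with $m$ constraints in $R^n$. Then*

$$D(n,1)=2n,\qquad D(n,2)=2n(n-1),\qquad (2\lfloor n/m\rfloor)^m\le D(n,m)\le(2en/m)^m .$$

*For fixed $m$, the order $n^m$ of $D'$ in Theorem 5(ii) is also optimal. All these statements remain true if $T$ is required to be strongly monotone and the $q_j$ convex.*

**Proof.** The upper bounds follow from Theorem 5 and $\sum_{k\le m}\binom nk\le(en/m)^m$. The lower bounds follow from Example 6, Theorem 8 and Theorem 9. In the last of these take $N=m$, with $n_i=r_i$ for the first assertion, and with $n_i\ge\lfloor n/m\rfloor$ summing to $n$ for the others. In each example $\bar u=0$ is isolated in $S$ and $A$ is invertible, so the lower bounds apply to Theorem 5(ii) as well. □

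We leave open the exact value of $D(n,m)$ for $m\ge3$, and the exact exponent when finite multiplicity fails.
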